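\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TB}{\mathrm{TB}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Decoding Random Erasures and Interleaved Random Errors\\ in Tamo--Barg Codes up to the Partial MDS Limit}
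\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial MDS (PMDS) codes correct every erasure pattern that their locality permits, but the known general constructions need large fields. It is shown that on random patterns every Tamo--Barg code does almost as well. This holds over every finite field and for every locality $r$ dividing the dimension $k$. Fix the number of erasures in each repair set and choose their positions uniformly. If a PMDS code would have $\Delta>0$ symbols to spare, then a Tamo--Barg code of length $n$ fails with probability at most $n\exp(-\Delta^2/(8\gamma n))$, where $\gamma=\min\{r,k/r\}\le\sqrt{k}$. If the local rate and the ratio of global to local rate are bounded away from $1$, then $O(\gamma)$ extra symbols suffice to match the failure probability of a PMDS code under uniformly random erasures, up to any fixed additive constant.

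For burst errors with random positions and random values, a cubic-time decoder is given that reaches the same limit up to $\varepsilon n$ symbols with interleaving order $O(\varepsilon^{-2})$, independently of the length, the locality and the field. Thus, interleaved Tamo--Barg codes approach the capacity of codes with disjoint repair sets under efficient decoding. The main tool uses no symmetry of the code. It also shows that for any sum of $\gamma$ generalized Reed--Solomon codes with common locators, the generalized Hamming weights determine the equivocation on the erasure channel up to $\sqrt{2\gamma n}$ symbols.
\end{abstract}

\section{Introduction}

Distributed storage systems replace failed nodes routinely. \emph{Locally repairable codes} (LRCs) \cite{GHSY,Kamath} make this cheap by splitting the nodes into repair sets, each protected by a local code. Two standards of optimality are in use. The weaker one asks for the largest possible minimum distance $d$. It is met by the codes of Tamo and Barg \cite{TB}, which are subcodes of Reed--Solomon (RS) codes and can be as long as the field is large. The stronger one asks that every erasure pattern be correctable unless locality rules this out, and defines \emph{partial MDS} (PMDS), or maximally recoverable, codes \cite{BHH,GHJY}. These provably need superlinear fields for some parameters \cite{GGY}, and the construction of \cite{MPK} for $\mu$ repair sets and locality $r$ uses a field of size about $\mu^r$. The two guarantees are far apart. With locality $4$, one local parity and rate $0.6$, the best relative distance is about $0.25$, while a long PMDS code survives the loss of a random $38\%$ of its nodes.

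Holzbaur, Puchinger and Wachter-Zeh \cite{HPW} asked how many \emph{errors} such codes can correct without any change to their structure. They list decoded Tamo--Barg codes beyond the Johnson radius. They also observed that a faulty node corrupts the same position in many stored codewords, so that these form an interleaved code. For families of PMDS codes they proved that the decoder of Metzner and Kapturowski \cite{MK} corrects almost all patterns of $n-k-1$ errors. This result has two costs: the code must be PMDS, and the interleaving order must be at least the number of errors.

For Tamo--Barg codes, decoding through the RS supercode stays below $d$. This applies to interleaved RS decoders \cite{BKY,SSB}, and also to the recent algorithms that list decode RS codes over prime fields up to capacity \cite{BCPZZ,Jeronimo}. Decoding the local codes first helps only in repair sets with fewer errors than the local distance. Interleaved decoders exist for the linearized RS codes behind \cite{MPK}, see \cite{BP}, but they work over the large fields of these codes. Even for erasures, we know of no earlier proof that Tamo--Barg codes attain the capacity of codes with locality, a quantity studied by Mazumdar \cite{Mazumdar}.

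\textbf{Our Contribution:}
We show that both costs can be avoided at a small loss in radius. We consider all Tamo--Barg codes with $r\mid k$, in every characteristic, whether the repair sets are few, small, or neither. Let $\gamma=\min\{r,k/r\}$.
\begin{enumerate}
\item Let the number of erasures in each repair set be arbitrary and their positions uniform. A Tamo--Barg code succeeds with high probability once a PMDS code would have a suitable multiple of $\sqrt{\gamma n\log n}$ symbols to spare (Theorem~\ref{thm:profile}).
\item If the local rate and the ratio of global to local rate are bounded away from $1$, the loss against a PMDS code under uniformly random erasures is $O(\gamma)$ symbols (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:sharp}). For bounded $r$ or bounded $k/r$ it does not grow with the length.
\item If the error values are random as well, interleaving order $100/\varepsilon^2$ suffices to correct errors up to $\varepsilon n$ symbols from the PMDS erasure limit in cubic time (Theorem~\ref{thm:errors}). No code with the same repair sets can operate beyond this limit (Corollary~\ref{cor:capacity}). Over a field of size $O(n)$, a node has to hold $O(\varepsilon^{-2}\log n)$ bits, compared to $n-k-1$ symbols of a large field in \cite{HPW}.
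\end{enumerate}
The proofs rest on an inequality for codes that are sums of few generalized RS (GRS) codes. It is not specific to locality, and determines the behavior of every such code on the erasure channel from its generalized Hamming weights (Theorem~\ref{thm:general}).

The closest results on erasures are the theorem of Kudekar \emph{et al.} \cite{Kudekar} for doubly transitive codes, a symmetry that Tamo--Barg codes lack in general, and the theorem of Pfister, Sprumont and Z\'emor \cite{PSZ} for tensor codes. The latter compares independent erasures with erasures of whole rows. That comparison can be adapted to give a bound like Theorem~\ref{thm:profile} with $r$ in place of $\gamma$. It does not give capacity for a bounded number of repair sets, which is the asymptotic regime of the list decoder in \cite{HPW}, and it does not give item 2. Our argument compares nested codes of nearly equal rate, as do Reeves and Pfister \cite{RP}, and borrows the resampling step from algorithmic stability \cite{BE}. The decoder is an instance of the error-locating pairs of Pellikaan and K\"otter \cite{Pellikaan,Koetter}, see also \cite{CP}. Deducing the correction of random errors from that of random erasures in a larger code goes back to \cite{ASW,SSV}.

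\textbf{Structure of the Paper:}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:general} proves the general inequality, and Section~\ref{sec:erasures} applies it to Tamo--Barg codes. Section~\ref{sec:errors} gives the error decoder and the capacity statement.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The field is $\F=\F_q$, and $\dim$ always denotes dimension over $\F$. The componentwise product of vectors is denoted by $*$. For a linear code $\cC$ and $\cA\subseteq[n]$, let $\cC|_\cA$ be the restriction to $\cA$ and let $\cC(\cA)$ be the subcode of words that vanish on $\cA$. Throughout, $\cE$ is the set of erased or erroneous positions and $\cA=[n]\setminus\cE$. The erasures in $\cE$ are correctable if and only if $\cC(\cA)=0$.

\subsection{Locally Repairable and Partial MDS Codes}

The positions are partitioned into $\mu$ repair sets $\cR_1,\dots,\cR_\mu$ of size $n_l=r+\varrho-1$, so $n=\mu n_l$. A code has \emph{$(r,\varrho)$-locality} if its restriction to each repair set has distance at least $\varrho$.

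\begin{definition}
The \emph{profile} of $\cA$ is $(a_1,\dots,a_\mu)$ with $a_j=|\cA\cap\cR_j|$. We put
\[
b_j=\min\{r,a_j\},\qquad a^*=\sum_{j=1}^{\mu}b_j .
\]
A \emph{random set with a given profile} is a union of independent, uniformly random subsets of the $\cR_j$ of sizes $a_j$.
\end{definition}

By the Singleton bound for the local codes, a code of dimension $k$ with $(r,\varrho)$-locality can correct the erasures in $\cE$ only if $a^*\ge k$. For PMDS codes this condition is also sufficient.

\subsection{Tamo--Barg Codes}

Let $\alpha_1,\dots,\alpha_n\in\F$ be distinct. Let $g\in\F[x]$ have degree $n_l$ and be constant on $\{\alpha_i:i\in\cR_j\}$ for each $j$. Because of its degree, $g$ takes different values on different repair sets. For $r,K\ge1$, let $\TB(r,K)$ consist of the evaluations at $\alpha_1,\dots,\alpha_n$ of the polynomials
\begin{equation}\label{eq:tb}
\sum_{u=0}^{r-1}\sum_{v=0}^{K-1}f_{uv}\,x^u g(x)^v,\qquad f_{uv}\in\F .
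\end{equation}
For $r\le n_l$ and $K\le\mu$ this is the \emph{Tamo--Barg code} \cite{TB} of locality $r$, dimension $k=rK$ and distance $d=(\mu-K)n_l+\varrho$. Its local codes are $[n_l,r]$ RS codes.

Any $r$ positions from each of any $K$ repair sets form an information set. Indeed, if \eqref{eq:tb} vanishes there, then each polynomial $\sum_v f_{uv}Y^v$ vanishes at $K$ values of $g$, so all $f_{uv}$ are zero. We call these information sets \emph{standard}.

\subsection{Interleaved Codes}

A codeword of the $\ell$-interleaved code of $\cC$ is an $\ell\times n$ matrix $\mathbf{C}$ with rows in $\cC$. The decoder receives $\mathbf{R}=\mathbf{C}+\mathbf{E}$, and $\cE$ indexes the non-zero columns of $\mathbf{E}$. The error has \emph{random values} if, given $\cE$, these columns are independent and uniform in $\F^\ell\setminus\{0\}$.

\begin{definition}[{\cite[Sec.~V]{HPW}}]
A set $\cE$ of size $t<n$ is \emph{$(t+1)$-independent} for $\cC$ if, for every $i\in\cA$, the columns of a parity-check matrix indexed by $\cE\cup\{i\}$ are linearly independent. Equivalently, $\cC(\cA\setminus\{i\})=0$ for every $i\in\cA$.
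\end{definition}

Such a set is in particular a correctable erasure pattern. By \cite[Sec.~V-A]{HPW}, the Metzner--Kapturowski decoder succeeds if $\cE$ is $(t+1)$-independent and $\mathbf{E}$ has rank $t$.

\section{Random Erasures in Sums of Generalized Reed--Solomon Codes}\label{sec:general}

A fixed subcode with large support is likely to be detected by a random set $\cA$. The difficulty is that $\cC(\cA)$ is not fixed, since it is chosen to avoid $\cA$. In this section we attach to it a chain of spaces that moves by at most one step when $\cA$ is changed locally. This allows us to treat these spaces almost as if they were independent of $\cA$.

\subsection{Polynomial Presentations}

Fix \emph{locators} $y_1,\dots,y_n\in\F$, not necessarily distinct, vectors $\mathbf{v}_1,\dots,\mathbf{v}_n\in\F^\gamma$, and integer \emph{shifts} $w_1,\dots,w_\gamma\ge0$. A \emph{block} is a maximal set of positions with the same locator. For $f\in\F[Y]^\gamma$ and $s\in\mathbb{Z}$ let
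\[
\ev(f)=\big(\langle\mathbf{v}_i,f(y_i)\rangle\big)_{i\in[n]},\qquad
\deg f=\max_m\{\deg f_m+w_m\},\qquad M_s=\{f:\deg f<s\}.
\]
The \emph{leading vector} of $f\ne0$ has as its $m$-th entry the coefficient of $Y^{\deg f-w_m}$ in $f_m$. We use the following standard facts on reduced bases \cite{Forney}. The shifted case follows from the unshifted one by multiplying $f_m$ by $Y^{w_m}$.
\begin{itemize}
\item[(R1)] Vectors with linearly independent leading vectors are linearly independent over $\F(Y)$.
\item[(R2)] Every submodule $L\subseteq\F[Y]^\gamma$ has a basis $\beta_1,\dots,\beta_\iota$ with linearly independent leading vectors, called \emph{reduced}. The vectors $Y^u\beta_m$ of degree less than $s$ form an $\F$-basis of $L\cap M_s$.
\item[(R3)] If all shifts are zero and $\iota=\gamma$, then $\sum_m\deg\beta_m=\dim(\F[Y]^\gamma/L)$.
\end{itemize}

For an $\F(Y)$-subspace $W\subseteq\F(Y)^\gamma$, let $\iota(W)$ be its dimension over $\F(Y)$, and put
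\[
\overline W=W\cap\F[Y]^\gamma,\qquad \rk_W(\cS)=\dim\ev(\overline W)|_\cS,\qquad \supp W=\supp\ev(\overline W).
\]
The value $\rk_W(\cS)$ is monotone in $W$. Since $\overline W$ is closed under multiplication by Lagrange polynomials, we have $\rk_W(\cS)=\sum_\cP\rk_W(\cS\cap\cP)$, where $\cP$ runs over the blocks.

For $\cA\subseteq[n]$ define
\[
N(\cA)=\{f\in\F[Y]^\gamma:\ev(f)|_\cA=0\},\qquad N_s(\cA)=N(\cA)\cap M_s,\qquad W_s(\cA)=\operatorname{span}_{\F(Y)}N_s(\cA).
\]
The set $N(\cA)$ is a submodule of finite codimension, and thus of rank $\gamma$.

\begin{lemma}\label{lem:basic}
Let $\cA\subseteq[n]$, $s\in\mathbb{Z}$ and $W=W_s(\cA)$.
\begin{enumerate}
\item We have $\dim N_s(\cA)=\dim(W\cap M_s)-\rk_W(\cA)$.
\item If $\cP$ is a block and $\cA'\subseteq\cA\cup\cP$, then $W_{s-1}(\cA)\subseteq W_s(\cA')$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The map $f\mapsto\ev(f)|_\cA$ on $W\cap M_s$ has kernel $N_s(\cA)$. We show that its image is $\ev(\overline W)|_\cA$. By (R2), the members $\beta_1,\dots,\beta_\iota$ of degree less than $s$ of a reduced basis of $N(\cA)$ form a basis of $W$. Let $f\in\overline W$ have degree at least $s$. By (R1), its leading vector is a linear combination of those of the $\beta_m$. Subtracting the same combination of the vectors $Y^{\deg f-\deg\beta_m}\beta_m$ lowers the degree of $f$ and preserves $\ev(f)|_\cA$. Repeating this step proves 1).

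Let $y$ be the locator of $\cP$. If $f\in N_{s-1}(\cA)$, then $(Y-y)f\in N_s(\cA')$. This proves 2).
\end{IEEEproof}

\subsection{A Resampling Inequality}

\begin{definition}
A random set $\cA$ is \emph{admissible} if the following holds for every block $\cP$ and every non-empty $\cS\subseteq\cP$ with $\Pr\{\cA\cap\cP=\cS\}>0$. There is a coupling of $\cA$ with a random set $\cA'\subseteq\cA\cup\cP$ that is distributed as $\cA$ conditioned on $\cA\cap\cP=\cS$.
\end{definition}

We need two kinds of admissible sets. In the first, the intersections of $\cA$ with the blocks are independent, and we take $\cA'=(\cA\setminus\cP)\cup\cS$. In the second, the locators are distinct, and $\cA$ is a union of independent uniform subsets of fixed sizes of the parts of some partition of $[n]$. Here $\cS=\{i\}$. We take $\cA'=\cA$ if $i\in\cA$, and otherwise exchange $i$ for a uniformly chosen element of $\cA$ in the same part.

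For a \emph{fixed} subspace $W$ let
\[
\lambda_\cP(W)=\EE\rk_W(\cA\cap\cP),\qquad\lambda(W)=\sum_\cP\lambda_\cP(W)\le\EE|\cA| .
\]
These are deterministic functions of $W$, which we evaluate at the random spaces $W_s=W_s(\cA)$. Put $\Lambda_s=\EE\lambda(W_s)$.

\begin{lemma}\label{lem:key}
If $\cA$ is admissible, then for all $s$ and all blocks $\cP$,
\begin{equation}\label{eq:resample}
\EE\rk_{W_s}(\cA\cap\cP)\ge\EE\lambda_\cP(W_{s-1}).
\end{equation}
Consequently,
\begin{equation}\label{eq:key}
\EE\dim N_s(\cA)\le\EE\dim(W_s\cap M_s)-\Lambda_{s-1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For each non-empty $\cS$, the coupling and the second part of Lemma~\ref{lem:basic} give
\[
\EE\big[\rk_{W_s(\cA)}(\cS)\,\big|\,\cA\cap\cP=\cS\big]=\EE\rk_{W_s(\cA')}(\cS)\ge\EE\rk_{W_{s-1}(\cA)}(\cS).
\]
For $\cS=\emptyset$ both sides are zero. Multiplying by $\Pr\{\cA\cap\cP=\cS\}$ and summing over $\cS$ yields \eqref{eq:resample}. Summing over the blocks and applying the first part of Lemma~\ref{lem:basic} yields \eqref{eq:key}.
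\end{IEEEproof}

\subsection{Equivocation and Generalized Hamming Weights}

The generalized Hamming weight $d_m$ of a code is the smallest support size of an $m$-dimensional subcode \cite{Wei}, with $d_0=0$. On the erasure channel, $\EE\dim\cC(\cA)$ is the \emph{equivocation}, that is, the entropy in $q$-ary symbols of a uniform codeword given the channel output.

\begin{theorem}\label{thm:general}
Let the $[n,k]$ code $\cC$ be a sum of $\gamma$ GRS codes with the same $n$ distinct locators. Their dimensions and column multipliers are arbitrary, and multipliers may be zero. If each position is erased independently with probability $p$, then
\[
\Phi\le\EE\dim\cC(\cA)\le\Phi+\sqrt{2\gamma n},\qquad\text{where }\ \Phi=\max_{0\le m\le k}\{m-(1-p)d_m\}.
\]
\end{theorem}
\begin{IEEEproof}
For any subcode $\mathcal{D}$ we have $\dim\cC(\cA)\ge\dim\mathcal{D}-|\cA\cap\supp\mathcal{D}|$. This gives the lower bound.

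Let the GRS codes have dimensions $k_1,\dots,k_\gamma$, and let $\mathbf{v}_i$ list their multipliers at position $i$. With $s_0=\max_mk_m$ and $w_m=s_0-k_m$ we have $\cC=\ev(M_{s_0})$. Let $z$ be the dimension of the kernel of $\ev$ on $M_{s_0}$, so that $\dim\cC(\cA)=\dim N_{s_0}(\cA)-z$. Here $\lambda(W)=(1-p)|\supp W|$. For $s\le s_0$ the space $\ev(W\cap M_s)$ is a subcode of $\cC$ supported in $\supp W$, so
\[
\dim(W\cap M_s)\le z+\Phi+\lambda(W).
\]
Moreover, $\dim N_{s_0}(\cA)\le\dim N_s(\cA)+\gamma(s_0-s)$. By \eqref{eq:key},
\[
\EE\dim\cC(\cA)\le\Phi+\gamma(s_0-s)+\Lambda_s-\Lambda_{s-1}.
\]
We average over $s_0-u<s\le s_0$. Since $0\le\Lambda_s\le n$, the average is at most $\Phi+\gamma(u-1)/2+n/u$. The choice $u=\lceil\sqrt{2n/\gamma}\,\rceil$ completes the proof.
\end{IEEEproof}

The order of the error term is best possible. A direct sum of $\gamma$ RS codes of length $n/\gamma$ and rate $1/2$ has $\Phi=0$ and equivocation $\Theta(\sqrt{\gamma n})$ at $p=1/2$.

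\begin{remark}
Neither $\dim\cC(\cA)$ nor the $d_m$ change when the field is extended, so the GRS codes may be taken over an extension field. If $\cC$ has a transitive automorphism group, averaging over the images of an information set gives $d_m\ge mn/k$. Then $\Phi=0$ at $p=1-k/n$, and the equivocation at capacity is $o(n)$ whenever $\gamma=o(n)$.

This covers every cyclic code of length coprime to $q$ whose defining set consists of $o(n)$ runs of consecutive exponents. It also covers the binary Reed--Muller code of length $2^m$ and order $v$. Over $\F_{2^m}$, this code is spanned by the $x^e$ with $e<2^m$ of binary weight at most $v$. A run of such exponents can end only at weight exactly $v$, so $\gamma\le\binom{m}{v}=O(n/\sqrt m)$. For these codes we recover, in terms of equivocation, the capacity result of \cite{Kudekar} without a sharp-threshold theorem.
\end{remark}

\section{Erasure Decoding of Tamo--Barg Codes}\label{sec:erasures}

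Let $\cC=\TB(r,K)$ with $r\le n_l$ and $K\le\mu$. Grouping the terms of \eqref{eq:tb} in two ways gives two presentations, both with zero shifts.
\begin{itemize}
\item[(G)] Take $y_i=g(\alpha_i)$ and $\mathbf{v}_i=(\alpha_i^u)_{0\le u<r}$. The blocks are the repair sets and $\ev(M_s)=\TB(r,s)$. We put $\gamma=r$ and $s_0=K$.
\item[(X)] Take $y_i=\alpha_i$ and $\mathbf{v}_i=(g(\alpha_i)^v)_{0\le v<K}$. The blocks are single positions and $\ev(M_s)=\TB(s,K)$. We put $\gamma=K$ and $s_0=r$.
\end{itemize}
In both cases $k=\gamma s_0$, and $\ev$ maps $N_{s_0}(\cA)$ bijectively to $\cC(\cA)$. A random set with a given profile is admissible for both presentations.

In (G), the kernel of the map $f\mapsto f(y)$ on $\overline W$ is $(Y-y)\overline W$, and $\overline W$ is free of rank $\iota(W)$. Hence $\ev(\overline W)|_{\cR_j}$ is a subcode of the local code of dimension exactly $\iota(W)$. The next lemma bounds the rank of such a subcode on random positions.

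\begin{lemma}\label{lem:local}
Let $V$ be an $\iota$-dimensional subcode of an $[n_l,r]$ MDS code. Let $\cS$ be a uniformly random set of $a$ positions, and let $b=\min\{r,a\}$. Then
\[
\EE\dim V|_\cS\ \ge\ \frac{b}{r}\,\iota+\Big(1-\frac{r}{n_l}\Big)\frac{\min\{b,r-b\}}{r}\,\iota\Big(1-\frac{\iota}{r}\Big).
\]
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Failure Probability for Every Profile}

\begin{lemma}\label{lem:balance}
Let $\cA$ be a random set with a given profile such that $a^*\ge k$. Let $s\ge1$, and in presentation (X) assume also that $s\le n_l$. Then, for every $W$,
\[
\dim(W\cap M_s)\le\frac{s\gamma}{a^*}\,\lambda(W).
\]
\end{lemma}
\begin{IEEEproof}
In (G), we have $\dim(W\cap M_s)\le s\,\iota(W)$ by (R2) and $\lambda(W)\ge\iota(W)a^*/r$ by Lemma~\ref{lem:local}.

In (X), the numbers $Kb_j/a^*$ lie in $[0,1]$ and sum to $K$. Such a vector is a convex combination of $0/1$ vectors of weight $K$. So there is a random choice of $K$ repair sets that includes $\cR_j$ with probability $Kb_j/a^*$. Picking $s$ uniformly random positions in each chosen set gives a standard information set $\cI$ of $\TB(s,K)$. For $i\in\cR_j$,
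\[
\Pr\{i\in\cI\}=\frac{Kb_j}{a^*}\cdot\frac{s}{n_l}\le\frac{sK}{a^*}\Pr\{i\in\cA\}.
\]
The map $f\mapsto\ev(f)|_\cI$ is injective on $M_s$, so $\dim(W\cap M_s)\le|\cI\cap\supp W|$. Taking expectations proves the claim, because $\lambda(W)=\sum_{i\in\supp W}\Pr\{i\in\cA\}$.
\end{IEEEproof}

\begin{theorem}\label{thm:profile}
Let $\cC$ be a Tamo--Barg code of length $n$, locality $r$ and dimension $k=rK$, and let $\gamma=\min\{r,K\}$. Let $\cA$ be a random set with a given profile such that $\Delta=a^*-k>0$, and let $t=n-|\cA|$. Then
\[
\Pr\{\cE\text{ is not $(t+1)$-independent for }\cC\}\le n\exp\Big(-\frac{\Delta^2}{8\gamma n}\Big).
\]
In particular, the same bound holds for the probability that the erasures in $\cE$ are not correctable.
\end{theorem}
\begin{IEEEproof}
A non-zero codeword has fewer than $Kn_l$ zeros, so the probability is zero if $a^*>Kn_l$. If $\Delta<4\gamma$, the bound is at least $ne^{-1/2}>1$, since $\Delta\le n$ and $n\ge2$. We may therefore assume that $a^*\le Kn_l$ and $\Delta\ge4\gamma$.

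Use the presentation with the smaller value of $\gamma$. Let $u=\lfloor\Delta/\gamma\rfloor$ and $\theta_s=s\gamma/a^*$. For $s_0<s\le s_0+u$ we have $s\gamma\le a^*\le Kn_l$, so Lemma~\ref{lem:balance} applies. Together with \eqref{eq:key} it gives
\[
\EE\dim N_s(\cA)+\Lambda_{s-1}\le\theta_s\Lambda_s .
\]
Both terms on the left are non-negative. Further, $\theta_s\le1-(s_0+u-s)\gamma/n$, because $a^*\le n$ and $a^*\ge(s_0+u)\gamma$. Iterating, we obtain
\[
\EE\dim N_{s_0+1}(\cA)\le\Lambda_{s_0+u}\prod_{s=s_0+1}^{s_0+u}\theta_s\le n\exp\Big(-\frac{\gamma u(u-1)}{2n}\Big)\le n\exp\Big(-\frac{\Delta^2}{8\gamma n}\Big),
\]
where the last step uses $u-1\ge\Delta/(2\gamma)$. This bounds the probability that $N_{s_0+1}(\cA)\ne0$.

Finally, if $f\in N_{s_0}(\cA\setminus\{i\})$, then $(Y-y_i)f\in N_{s_0+1}(\cA)$. Hence $N_{s_0+1}(\cA)=0$ implies that $\cE$ is $(t+1)$-independent.
\end{IEEEproof}

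\subsection{The Loss Against PMDS Codes}

Theorem~\ref{thm:profile} needs about $\sqrt{\gamma n\log n}$ spare symbols. We now show that the expected rank deficiency is only of order $\gamma$, even with no spare symbols at all. Let
\[
\delta=\min\Big\{1-\frac{r}{n_l},\ 1-\frac{K}{\mu}\Big\}.
\]
Here $r/n_l$ is the local rate and $K/\mu$ is the ratio of global to local rate.

\begin{theorem}\label{thm:sharp}
Let $\cC=\TB(r,K)$ be a Tamo--Barg code with $\delta>0$.
\begin{enumerate}
\item If $\cA$ is a random set with any given profile such that $a^*\ge k$, then $\EE\dim\cC(\cA)\le r/\delta$.
\item If $\cA$ is a uniformly random set of $k$ positions, then $\EE\dim\cC(\cA)\le K/\delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use (G) for 1) and (X) for 2), and begin with the steps common to both. Let $e_1,\dots,e_\gamma$ be the degrees of a reduced basis of $N(\cA)$. By (R3), their sum is $a^*$ in case 1) and $k$ in case 2). So they lie in $[0,n]$, and their mean $\bar s$ is deterministic and at least $s_0$. Let $\iota_s=\iota(W_s)$, which is the number of $m$ with $e_m<s$. By (R2) and convexity,
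\begin{equation}\label{eq:spread}
\dim\cC(\cA)\le\sum_m(\bar s-e_m)_+\le\frac1\gamma\sum_{m,m'}(e_{m'}-e_m)_+=\sum_{s=1}^{n}\iota_s\Big(1-\frac{\iota_s}{\gamma}\Big).
\end{equation}

Let $h(W)\ge0$ be the sum of the degrees of a reduced basis of $\overline W$. By (R2) we have $\dim(W\cap M_s)\ge s\,\iota(W)-h(W)$, with equality if $W\cap M_s$ spans $W$. This is the case for $W=W_s$. Hence Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:small}
h(W_s)+\rk_{W_s}(\cA)=\sum_{m:\,e_m<s}e_m\le\bar s\,\iota_s ,
\end{equation}
since the smallest degrees have mean at most $\bar s$. In each case we will find $c>0$ and $G$ such that, for all $W$ and with $\iota=\iota(W)$,
\begin{gather}
h(W)+\lambda(W)\ge\bar s\,\iota+c\,\iota(1-\iota/\gamma),\label{eq:stable}\\
\sum_{s=1}^n\EE\big[\lambda(W_s)-\rk_{W_s}(\cA)\big]\le G.\label{eq:gap}
\end{gather}
Subtracting \eqref{eq:small} from \eqref{eq:stable} shows that $c\,\iota_s(1-\iota_s/\gamma)\le\lambda(W_s)-\rk_{W_s}(\cA)$. Then \eqref{eq:spread} and \eqref{eq:gap} give $\EE\dim\cC(\cA)\le G/c$.

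\emph{Case 1).} Let $G=\sum_j\min\{b_j,r-b_j\}$. If $G=0$, then $\cA$ contains a standard information set and there is nothing to prove. Otherwise, Lemma~\ref{lem:local} gives \eqref{eq:stable} with $c=\delta G/r$.

To prove \eqref{eq:gap}, consider the contribution of one block $\cP=\cR_j$, namely the sum over $s$ of
\[
\eta_s=\EE\big[\lambda_\cP(W_s)-\rk_{W_s}(\cA\cap\cP)\big].
\]
By \eqref{eq:resample}, $\eta_s\le\EE\lambda_\cP(W_s)-\EE\lambda_\cP(W_{s-1})$. Since $0\le\lambda_\cP\le b_j$, the sum is at most $b_j$.

Next, $\iota(W)-\rk_W(\cS)$ is the dimension of the space of words in $\ev(\overline W)|_\cP$ that vanish on $\cS\subseteq\cP$. It is monotone in $W$ and lies in $[0,r-b_j]$ if $|\cS|=a_j$. Let $\nu(W)=\iota(W)-\lambda_\cP(W)$, and obtain $\cA'$ from $\cA$ by drawing $\cA\cap\cP$ afresh. Then $W_s(\cA')\subseteq W_{s+1}(\cA)$ by Lemma~\ref{lem:basic}. As $\cA'$ has the same distribution as $\cA$, and $\cA'\cap\cP$ is independent of $\cA$, we get
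\[
\EE\big[\iota_s-\rk_{W_s}(\cA\cap\cP)\big]\le\EE\nu(W_{s+1}).
\]
Thus $\eta_s\le\EE\nu(W_{s+1})-\EE\nu(W_s)$, and the sum is also at most $r-b_j$. This proves \eqref{eq:gap}, and $G/c=r/\delta$.

\emph{Case 2).} Here $\bar s=r$ and $\lambda(W)=\frac kn|\supp W|$. By \eqref{eq:resample}, the left side of \eqref{eq:gap} is at most $\sum_s(\Lambda_s-\Lambda_{s-1})\le k$, so we take $G=k$. It remains to prove \eqref{eq:stable} with $c=\delta r$.

If $h(W)\ge\iota n_l$, this follows from $n_l\ge r/(1-\delta)\ge r+\delta r$. Otherwise, $W\cap M_{n_l}$ has dimension at least $\iota n_l-h(W)>0$. The map $f\mapsto\sum_vf_v(x)g(x)^v$ embeds this space into the polynomials of degree less than $Kn_l$ that vanish at all $\alpha_i$ with $i\notin\supp W$. Comparing dimensions gives $|\supp W|\ge(\mu-K+\iota)n_l-h(W)$. As $k/n\le1$, it follows that
\[
h(W)+\lambda(W)\ge\frac{rK}{\mu}(\mu-K+\iota)=r\iota+r\Big(1-\frac K\mu\Big)(K-\iota)\ge r\iota+\delta r\,\iota\Big(1-\frac\iota K\Big).
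\]
Hence $G/c=K/\delta$.
\end{IEEEproof}

For a uniformly random set $\cE$ of size $t$, let $P_{\mathrm{era}}(t)$ be the probability that it is not a correctable erasure pattern of $\cC$. Let $P_{\mathrm{ind}}(t)$ be the probability that it is not $(t+1)$-independent. Let $P_{\mathrm{PMDS}}(t)=\Pr\{a^*<k\}$ be the erasure failure probability of a PMDS code with the same parameters.

\begin{corollary}\label{cor:sharp}
Let $\cC$ be a Tamo--Barg code with $\delta>0$, and let $\gamma=\min\{r,K\}$. For integers $\Delta\ge1$ and $2\Delta\le t\le n$,
\[
P_{\mathrm{era}}(t-\Delta)\le P_{\mathrm{PMDS}}(t)+\frac{\gamma}{\delta^2\Delta},\qquad
P_{\mathrm{ind}}(t-2\Delta)\le P_{\mathrm{era}}(t-\Delta)+ke^{-\delta\Delta}.
\]
If $t\le n-k$, then also $P_{\mathrm{era}}(t-\Delta)\le K/(\delta^2\Delta)$.
\end{corollary}
\begin{IEEEproof}
Start with $t$ random erasures and restore the erased positions in random order. While a non-zero codeword vanishes on all known positions, each step lowers the dimension of the space of such codewords with probability at least $d/n\ge\delta$. Given the initial set $\cA$, the expected number of steps until this space is zero is thus at most $\dim\cC(\cA)/\delta$. By Markov's inequality, more than $\Delta$ steps are needed with probability at most $\dim\cC(\cA)/(\delta\Delta)$.

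Conditioning on the profile and applying the first part of Theorem~\ref{thm:sharp} proves the first claim with $r$ in place of $\gamma$. If $t\le n-k$, then $\cA$ contains a uniformly random $k$-set, and the second part proves the last claim. Since $P_{\mathrm{PMDS}}(t)=1$ for $t>n-k$, the first claim holds with $K$ as well.

Now suppose that the positions known after $\Delta$ steps contain an information set $\cI$, and take $\Delta$ further steps. Independence can then fail only at some $i\in\cI$. The codeword that is $1$ at $i$ and $0$ on the rest of $\cI$ has at least $d-1\ge\delta n$ further non-zero positions, and all of them would have to remain erased. For each $i$ this has probability at most $e^{-\delta\Delta}$.
\end{IEEEproof}

\begin{example}
Let the number of repair sets be bounded and let $\delta$ be bounded away from zero. Take $t=n-k$ and $\Delta=\lceil2\ln(n)/\delta\rceil$. By Corollary~\ref{cor:sharp}, almost all sets of $n-k-2\Delta$ positions are independent in the above sense. With interleaving order $n-k$, the Metzner--Kapturowski decoder therefore corrects $n-k-O(\log n)$ random burst errors in any such Tamo--Barg code, with probability tending to $1$.
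\end{example}

\section{Error Decoding with Constant Interleaving Order}\label{sec:errors}

An error matrix with $\ell$ rows cannot have rank $t>\ell$. We create the missing rows by multiplying each received row by the words of an auxiliary code $\cB$. The products have errors only in $\cE$, but they are noisy words of a larger code $\cC'$. For Tamo--Barg codes, $\cB$ can have constant rate while $\cC'$ is only slightly larger than $\cC$.

\subsection{The Decoder}

Let $\cB$ and $\cC'\supseteq\cC$ be linear codes such that $\mathbf{b}*\mathbf{c}\in\cC'$ for all $\mathbf{b}\in\cB$ and $\mathbf{c}\in\cC$. For a matrix $\mathbf{X}$, let $\cB*\mathbf{X}$ be the span of all products of a word of $\cB$ with a row of $\mathbf{X}$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Codes $\cC,\cB,\cC'$ and the received matrix $\mathbf{R}=\mathbf{C}+\mathbf{E}$}
\KwOut{An estimate of $\mathbf{C}$, or failure}
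Compute $\mathcal{L}=(\cC'+\cB*\mathbf{R})^\perp$.\;
Let $\hat\cE$ be the set of positions at which all words of $\mathcal{L}$ vanish.\;
Erase $\hat\cE$ and decode each row of $\mathbf{R}$ in $\cC$. Declare failure unless each row has exactly one solution.\;
\caption{Decoder for Small Interleaving Order}\label{alg:dec}
\end{algorithm}

By Gaussian elimination, Algorithm~\ref{alg:dec} takes $O(\ell n^3)$ operations in $\F$.

\begin{lemma}\label{lem:correct}
If $\cE$ is $(t+1)$-independent for $\cC'$ and $\dim(\cB*\mathbf{E})=t$, then Algorithm~\ref{alg:dec} returns $\mathbf{C}$.
\end{lemma}
\begin{IEEEproof}
We have $\cC'+\cB*\mathbf{R}=\cC'+\cB*\mathbf{E}$, and $\cB*\mathbf{E}$ consists of all vectors supported in $\cE$. So $\mathcal{L}$ consists of the dual codewords of $\cC'$ that vanish on $\cE$. By $(t+1)$-independence, for each $i\notin\cE$ one of them is non-zero at $i$. Hence $\hat\cE=\cE$, and these erasures are correctable in $\cC\subseteq\cC'$.
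\end{IEEEproof}

\begin{lemma}\label{lem:rank}
Let $\cB$ be a Tamo--Barg code of rate $R_\cB$, and let $(\ell-1)R_\cB\ge6$. For any set $\cE$ of size $t$ and random error values,
\[
\Pr\{\dim(\cB*\mathbf{E})<t\}\le q^{-(\ell-1)/2}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathbf{E}_i$ denote the columns of $\mathbf{E}$. If the dimension is less than $t$, there is a vector $\mathbf{z}\ne0$ with support $\cS\subseteq\cE$ such that
\begin{equation}\label{eq:relation}
\sum_{i\in\cS}z_i\,\mathbf{b}_i\,\mathbf{E}_i=0\qquad\text{for all }\mathbf{b}\in\cB.
\end{equation}
Fix $\mathbf{z}$ and let $w=|\cS|$. A uniformly random standard information set of $\cB$ contains each position with probability $R_\cB$. So some information set $\cI$ satisfies $m=|\cI\cap\cS|\ge\max\{1,wR_\cB\}$. Apply \eqref{eq:relation} to the rows of the generator matrix that is systematic on $\cI$. This determines the $m$ columns in $\cI\cap\cS$ from the remaining ones. Therefore \eqref{eq:relation} has probability at most
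\[
(q^\ell-1)^{-m}\le q^{-(\ell-1)m}\le q^{-(\ell-1)/2-3w}.
\]
Since $n\le q$, at most $q^{2w}$ vectors have weight $w$. The claim follows from $\sum_{w\ge1}q^{-w}\le1$.
\end{IEEEproof}

\begin{theorem}\label{thm:errors}
Let $\cC=\TB(r,K)$ be a Tamo--Barg code of length $n$ and dimension $k$ over any finite field $\F_q$. Let $0<\varepsilon<1$ and $\ell\ge100/\varepsilon^2$. Run Algorithm~\ref{alg:dec} with
\[
\cB=\TB(u+1,v+1),\qquad\cC'=\TB(r+u,K+v),\qquad u=\lfloor\varepsilon n_l/4\rfloor,\quad v=\lfloor\varepsilon\mu/4\rfloor .
\]
Suppose that each $\cR_j$ contains $t_j$ errors at independently and uniformly chosen sets of positions, that the error values are random, and that
\begin{equation}\label{eq:cond}
\sum_{j=1}^{\mu}\min\{r,n_l-t_j\}\ge k+\varepsilon n .
\end{equation}
Then the algorithm, which does not need to know the $t_j$, returns the transmitted codeword except with probability at most
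\[
n\exp\Big(-\frac{\varepsilon^2\sqrt n}{32}\Big)+q^{-(\ell-1)/2}.
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:tb}, the code $\cC'$ contains $\cC$ and all products $\mathbf{b}*\mathbf{c}$. The code $\cB$ is a Tamo--Barg code of rate at least $\varepsilon^2/16$, and $\ell-1\ge96/\varepsilon^2$. So Lemma~\ref{lem:rank} applies and gives the second term. By Lemma~\ref{lem:correct}, it remains to bound the probability that $\cE$ is not $(t+1)$-independent for $\cC'$.

Let $r'=r+u$ and $K'=K+v$. From \eqref{eq:cond} we get $r\mu\ge rK+\varepsilon n$, hence $\mu-K\ge\varepsilon\mu$ and $K'\le\mu$. Therefore
\[
r'K'=k+uK'+rv\le k+\varepsilon n/2 .
\]
If $r'>n_l$, the polynomials defining $\cC'$ have degree less than $(K'-1)n_l+r'\le r'K'<|\cA|$. Then $\cE$ is always $(t+1)$-independent. If $r'\le n_l$, then $\cC'$ is a Tamo--Barg code with the same repair sets, and
\[
\sum_j\min\{r',n_l-t_j\}-r'K'\ge\varepsilon n/2,\qquad\min\{r',K'\}\le\sqrt n .
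\]
Theorem~\ref{thm:profile}, applied to $\cC'$, gives the first term.
\end{IEEEproof}

Without the term $\varepsilon n$, condition \eqref{eq:cond} is necessary for any code with these repair sets to correct the same positions as erasures.

\subsection{Capacity of Codes with Disjoint Repair Sets}

Let each position fail independently with probability $p$. If failures are errors with random values, this is the $q^\ell$-ary symmetric channel. Define
\[
\Gamma(p)=\frac1{n_l}\EE\min\{r,X\},\qquad X\sim\mathrm{Bin}(n_l,1-p).
\]
For $\varrho=2$ we have $\Gamma(p)=1-p-(1-p)^{r+1}/(r+1)$, which is the value found in \cite{Mazumdar} for the binary erasure channel.

\begin{corollary}\label{cor:capacity}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item Every Tamo--Barg code of rate at most $\Gamma(p)-2\varepsilon$ fails on the erasure channel with probability at most $e^{-2\varepsilon^2n}+ne^{-\varepsilon^2\sqrt n/8}$. For $\ell\ge100/\varepsilon^2$, Algorithm~\ref{alg:dec} fails for this code on the $q^\ell$-ary symmetric channel with probability at most
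\[
e^{-2\varepsilon^2n}+ne^{-\varepsilon^2\sqrt n/32}+q^{-(\ell-1)/2}.
\]
\item Consider any code, linear or not, over an alphabet of size $Q$, with $(r,\varrho)$-locality as in Section~\ref{sec:prelim} and rate at least $\Gamma(p)+2\varepsilon$. Every decoder has average success probability at most $e^{-2\varepsilon^2n}+Q^{-\varepsilon n}$ on the erasure channel. The same holds on the $Q$-ary symmetric channel if $p\le1-1/Q$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The variable $a^*$ has mean $n\Gamma(p)$ and changes by at most $1$ when one position changes its state. By McDiarmid's inequality \cite{McDiarmid}, it deviates from its mean by $\varepsilon n$ or more in a given direction with probability at most $e^{-2\varepsilon^2n}$. Part 1) follows by conditioning on the profile and applying Theorems~\ref{thm:profile} and~\ref{thm:errors}.

For 2), let the code have $Q^k$ words. Their restrictions to $\cA$ take at most $Q^{a^*}$ values, so given $\cA$ the success probability is at most $Q^{a^*-k}$. This proves the claim for erasures. The symmetric channel can be simulated from the output of the erasure channel, by raising the erasure probability to $pQ/(Q-1)$ and filling all erasures with uniform symbols.
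\end{IEEEproof}

Since $q\ge n$, the bounds in part 1) tend to zero for fixed $\varepsilon$ as $n\to\infty$, however $r$ and $\varrho$ vary with $n$. Table~\ref{tab:radii} shows the resulting thresholds in three regimes.

\begin{table}[ht]
\centering
\caption{Normalized radii of Tamo--Barg codes for $n\to\infty$. The Johnson radius and the list-decoding radius of \cite{HPW} concern worst-case errors without interleaving. The last column is the threshold for random errors, which is approached with a large constant interleaving order.}\label{tab:radii}
\begin{tabular}{lccccc}
\toprule
Parameters & Rate & Johnson & List radius \cite{HPW} & $d/n$ & Corollary~\ref{cor:capacity}\\
\midrule
$r=4$, $n_l=5$ & $0.60$ & $0.134$ & $0.141$ & $0.250$ & $0.382$\\
$n_l=\mu=\sqrt n$, $r=n_l/2$ & $0.25$ & $0.293$ & $0.293$ & $0.500$ & $0.750$\\
$\mu=5$, $r=n_l/3$ & $0.20$ & $0.317$ & $0.338$ & $0.533$ & $0.800$\\
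\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Under random erasures, every Tamo--Barg code with $r\mid k$ performs almost as well as a PMDS code with the same parameters. With a constant interleaving order, the same holds for random burst errors under a cubic-time decoder. The code itself is unchanged in both cases.

The error decoder needs random error values and an interleaving order that grows as the gap shrinks. It is open whether the order $\varepsilon^{-2}$ can be lowered to $\varepsilon^{-1}$, as for RS codes \cite{SSB}, or to $1$, uniformly in the locality. We also do not know whether the loss of $O(\min\{r,k/r\})$ symbols in Corollary~\ref{cor:sharp} can be replaced by a constant. Finally, it would be interesting to decide whether every distance-optimal LRC with a bounded number of repair sets achieves capacity on the erasure channel, or whether algebraic structure is needed.

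\appendix[Proof of Lemma~\ref{lem:local}]

If $a\ge r$, the restriction to $\cS$ is injective and the claim holds with equality. It also holds with equality if $\iota\in\{0,r\}$. So let $a=b<r$ and $0<\iota<r$.

Draw the positions in uniformly random order, and let $\varphi(u)$ be the expected dimension of the restriction of $V$ to the first $u$ of them. By submodularity of rank and exchangeability, $\varphi$ is concave. Hence $\psi(u)=\varphi(u)-u\iota/r$ is concave and vanishes at $0$ and at $r$. It follows that $\psi(\iota)\ge0$ and
\begin{equation}\label{eq:concave}
\psi(b)\ge\psi(\iota)\min\Big\{\frac b\iota,\frac{r-b}{r-\iota}\Big\}\ge\psi(\iota)\,\frac{\min\{b,r-b\}}{r}.
\end{equation}

Let $F_u$ be the number of the first $u$ draws that did not increase the dimension of the restriction. For $u<\iota$, the words of $V$ that vanish on the first $u$ positions form a space of dimension $\iota-u+F_u\ge1$. By the MDS property, they have at most $r-(\iota-u+F_u)$ common zeros, of which $u$ have already been drawn. The next draw fails to increase the dimension only if it is one of the others. Thus
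\[
\EE F_{u+1}\le\EE F_u+\frac{r-\iota-\EE F_u}{n_l-u}.
\]
The right side is non-decreasing in $\EE F_u$, so induction gives $\EE F_u\le u(r-\iota)/n_l$ for $u\le\iota$. Therefore
\[
\psi(\iota)\ge\iota-\frac{\iota(r-\iota)}{n_l}-\frac{\iota^2}{r}=\Big(1-\frac r{n_l}\Big)\,\iota\Big(1-\frac\iota r\Big).
\]
Substituting this into \eqref{eq:concave} proves the lemma. \hfill$\blacksquare$

\end{document}
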